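\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A comparison principle for the inverses of\\ higher order difference matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the difference matrix with symbol $|1-e^{\mathrm{i}\theta}|^{2s}$ on a one-dimensional grid, with clamped-clamped or clamped-free ends. For every real $s>0$ and every size, we prove that $A^{-1}$ is a complete Pick kernel: its entrywise reciprocal has exactly one positive eigenvalue. It follows that $|(A+V)^{-1}|\le A^{-1}$ entrywise for every diagonal $V$ with nonnegative real part, and that the bound persists when any set of nodes is held fixed. This comparison principle for M-matrices therefore holds at all orders, although the perturbed inverses can change sign. For the two near Toeplitz pentadiagonal matrices of the beam equation, an additional support never increases the modulus of an entry of the inverse, and at least halves every entry whose two indices it separates. We also prove that $H_0^s(-1,1)$, with its energy norm, is a complete Pick space for all $s>1/2$, and that the comparison fails, with any constant, for the clamped circular plate.
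\end{abstract}

\noindent\textbf{Keywords.} explicit inverse, Toeplitz matrices, finite difference, nonlinear beam equation, comparison principle, complete Pick kernel

\section{Introduction}

The stability of a finite difference scheme, and the convergence of the iterations that solve it, depend on bounds for the inverse of a banded matrix. For difference operators of high order this inverse is often known in closed form; see \cite{Allgower,Rehnqvist,Dow} for integer orders and \cite{BS} for real orders. Such formulas no longer apply once the diagonal is changed. Yet the diagonal does change whenever a semilinear problem is linearized or a beam is placed on an elastic foundation.

Our starting point is the work of Kurmanbek, Erlangga and Amanbek \cite{KEA} (see also \cite{KEA7}) on a beam under swelling pressure,
\begin{equation}\label{beam}
 \frac{d^4\phi}{dx^4}=Ke^{-\phi}\ \text{ in }(0,1),
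 \qquad\text{discretized as}\qquad Au=h^4K\exp(-u).
\end{equation}
For clamped-clamped and clamped-free ends, they computed $A^{-1}$, showed that it is positive, and evaluated or bounded its norms. This gives convergence of the fixed-point iteration for small $K$. For general $K$, however, the error of an approximate solution of \eqref{beam} is governed by $(A+V)^{-1}$, where $V\ge0$ is an unknown diagonal matrix that may be large.

For second-order problems this causes no difficulty. There $A$ is an M-matrix, and Ostrowski's theorem \cite{Ostrowski} gives the entrywise bound
\begin{equation}\label{comp}
 |(A+V)^{-1}|\le A^{-1}\qquad\text{for every diagonal }V\text{ with }\re V\ge0 .
\end{equation}
For fourth-order problems, much work has gone into finding the coefficients for which the perturbed inverse stays positive \cite{Schroeder,GGS,CS}. If $V\ge0$ is in that range, \eqref{comp} follows from the resolvent identity. A sufficiently stiff foundation, or a single interior support, destroys positivity. The energy method still bounds the $(i,j)$ entry by $(a^{-1}_{ii}a^{-1}_{jj})^{1/2}$, but for the clamped beam on $n$ nodes this exceeds $a^{-1}_{1n}$ by a factor of order $n$.

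In this paper we prove that \eqref{comp} holds for the difference matrices with symbol $|1-e^{\mathrm i\theta}|^{2s}$, for every real $s>0$, every size, and both kinds of end conditions. It also holds with arbitrary rigid supports. The reason is a structural property of the explicit inverse:
\begin{equation}\label{pick}
 \text{the matrix }\big[\,1/a^{-1}_{ij}\,\big]\text{ has exactly one positive eigenvalue.}
\end{equation}
We obtain \eqref{pick} from a finite continued fraction whose successive tails are conditionally negative matrices. The two pentadiagonal matrices of \cite{KEA} have modified corners. For them we prove \eqref{comp} for real $V\ge0$, and we show that the moduli of the entries of the inverse decrease as supports are added. This turns the formulas of \cite{KEA} into componentwise error bounds for \eqref{beam} at every load $K>0$.

Property \eqref{pick} is well known in operator theory. By results of McCullough, Quiggin, and Agler and McCarthy, it characterizes the complete Pick kernels, those for which the matrix-valued Nevanlinna--Pick interpolation theorem holds \cite[Corollary 1.12]{AM}. Agler \cite{Agler} proved Pick's theorem for the first-order Sobolev space on an interval, and Quiggin \cite{Quiggin} for weighted first-order spaces. We prove the complete Pick property for $H^s_0(-1,1)$ with its energy norm, for all $s>1/2$. We know of no earlier proof of \eqref{comp} or \eqref{pick} for these operators when $s>1$. In passing from \eqref{pick} to \eqref{comp} we use two existing ideas: positivity of an operator with a Green's function as weight, due to Maz'ya \cite{Mazya}, and the argument of McCullough and Trent \cite{MT} for invariant subspaces of Pick spaces.

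Section~\ref{s:pre} derives the comparison principle from \eqref{pick}. Sections~\ref{s:cc} and~\ref{s:cf} prove \eqref{pick} for the two kinds of end conditions. The pentadiagonal matrices and the nonlinear equation are treated in Section~\ref{s:penta}, and the continuous problems in Section~\ref{s:cont}. Examples and open questions follow in Sections~\ref{s:num} and~\ref{s:end}.

\section{Preliminaries}\label{s:pre}

Absolute values of matrices and the relation $\le$ are taken entrywise. We write $M\succeq0$ if $M$ is positive semidefinite. For an index set $\Omega$, $A_\Omega$ is the principal submatrix on $\Omega$, and $A_\Omega^{-1}$ is its inverse, padded with zeros to the size of $A$. The nodes outside $\Omega$ represent rigid supports.

We say that $G=[g_{ij}]$ has the \emph{Pick property} if it is real symmetric positive definite, its entries are positive, and $[1/g_{ij}]$ has exactly one positive eigenvalue. A real symmetric matrix $F$ is \emph{conditionally negative} if $\xi^TF\xi\le0$ whenever $\sum_i\xi_i=0$.

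\begin{lemma}\label{l:cn}
If $F=[f_{ij}]$ is conditionally negative and has positive entries, then $F$ has exactly one positive eigenvalue and $[1/f_{ij}]\succeq0$.
\end{lemma}
\begin{proof}
The form of $F$ is nonpositive on a hyperplane, and $f_{11}>0$. This gives the first claim. By Schoenberg's theorem \cite{Schoenberg}, $[e^{-tf_{ij}}]\succeq0$ for all $t\ge0$. Integration over $t$ gives the second.
\end{proof}

\begin{proposition}\label{p:comp}
Suppose that $G=A^{-1}$ has the Pick property. Let $\Omega$ be an index set and $V$ a complex diagonal matrix. In each case below, $B=[b_{ij}]=(A+V)_\Omega^{-1}$ exists.
\begin{enumerate}
\item[(i)] If $\re V\ge0$, then $|B|\le A^{-1}$. More precisely,
\[
 \left|\frac{b_{ij}}{g_{ij}}\right|^2+\left|1-\frac{b_{jj}}{g_{jj}}\right|^2\le1\qquad\text{for all }i,j.
\]
\item[(ii)] If $V$ is real and $V\ge0$, then $[b_{ij}/g_{ij}]\succeq0$. In particular,
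$|b_{ij}|\le g_{ij}\sqrt{b_{ii}b_{jj}/(g_{ii}g_{jj})}$.
\item[(iii)] If $\re V\ge-W$, where $W\ge0$ is diagonal and $A-W$ is positive definite, then $|B|\le(A-W)^{-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The Hermitian part of $(A+V)_\Omega$ is positive definite, so $B$ exists.

Fix $j$. For a positive diagonal matrix $\Lambda$, replacing $G$ by $\Lambda G\Lambda$ and $V$ by $\Lambda^{-1}V\Lambda^{-1}$ preserves the Pick property and all ratios $b_{lm}/g_{lm}$. In (i) and (ii) we may therefore assume that $Ge_j=\mathbf 1$, the vector of ones. Since $[1/g_{lm}]$ has one positive eigenvalue, the Schur complement of its $(j,j)$ entry is negative semidefinite. Hence
\[
 \Gamma=[\gamma_{lm}]:=[\,1-1/g_{lm}\,]\succeq0,\qquad \gamma_{ll}<1 .
\]

(i) We may assume $j\in\Omega$. Put $\chi=\Gamma e_i$, $d=Ge_i$ and $\Delta=\diag(d)$. Then $d_l=1/(1-\chi_l)>0$ and $d_j=1$. The identity
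\[
 (d_l+d_m)g_{lm}=d_ld_m+g_{lm}+d_ld_m(\gamma_{lm}-\chi_l\chi_m)g_{lm}
\]
holds because both sides, divided by $d_ld_mg_{lm}$, equal $2-\chi_l-\chi_m$. The Cauchy--Schwarz inequality and $\gamma_{ii}<1$ give $\Gamma\succeq\chi\chi^T$. By the Schur product theorem, the last term of the identity is a positive semidefinite matrix. Also $G\succeq\mathbf 1\mathbf 1^T$, again by Cauchy--Schwarz. Thus $\Delta G+G\Delta\succeq dd^T+\mathbf 1\mathbf 1^T$. Multiplication by $A$ on both sides yields
\[
 A\Delta+\Delta A\succeq e_ie_i^T+e_je_j^T .
\]
The vector $u=Be_j$ vanishes outside $\Omega$ and satisfies $Au=e_j-Vu$ on $\Omega$. Therefore
\[
 |u_i|^2+|u_j|^2\le2\re(u^*\Delta Au)
 =2\re u_j-2\sum_l d_l\,(\re v_{ll})\,|u_l|^2\le2\re u_j ,
\]
which is the claim.

(ii) Write $\Gamma=\sum_\nu\eta_\nu\eta_\nu^T$ and $M_\nu=\diag(\eta_\nu)$. Let $\|f\|_S^2=f^TSf$. A linear map and its adjoint have the same norm. So, for positive definite $S$, the inequality
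\begin{equation}\label{row}
 \Big\|\sum_\nu M_\nu f_\nu\Big\|_S^2\le\sum_\nu\|f_\nu\|_S^2\qquad\text{for all vectors }f_\nu
\end{equation}
is equivalent to $S^{-1}-\sum_\nu M_\nu S^{-1}M_\nu\succeq0$. This last matrix has entries $(S^{-1})_{lm}/g_{lm}$. Hence \eqref{row} holds for $S=A$. It also holds for $S=V$, by Cauchy--Schwarz at each node, because $\sum_\nu\eta_\nu(l)^2=\gamma_{ll}<1$. Add the two inequalities and restrict to vectors supported in $\Omega$. This gives \eqref{row} for $S=(A+V)_\Omega$, and the claim follows.

(iii) By (i), $B_0=(A+V+W)_\Omega^{-1}$ satisfies $|B_0|\le G$. The spectral radius of $GW$ is less than one. Hence $B=\sum_{k\ge0}(B_0W)^kB_0$, and $|B|\le\sum_{k\ge0}(GW)^kG=(A-W)^{-1}$.
\end{proof}

\section{The clamped-clamped case}\label{s:cc}

For real $s>0$, let
\begin{equation}\label{toep}
 \mathcal T_{n,s}=[t_{i-j}]\in\mathbb R^{n\times n},\qquad
 t_m=\frac1{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\theta}|^{2s}e^{-\mathrm im\theta}\,d\theta .
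\end{equation}
For integer $s$ we have $t_m=(-1)^m\binom{2s}{s+m}$. Thus $\mathcal T_{n,s}$ is the central difference matrix for $(-1)^sd^{2s}/dx^{2s}$, with zero values outside the grid. The case $s=2$ has the stencil $(1,-4,6,-4,1)$.

In this section the indices are $x,y\in\{0,\dots,N\}$, where $N=n-1$. Let $(a)_m=a(a+1)\cdots(a+m-1)$. Put $c_m=(s)_m/m!$ for $m\ge0$ and $c_m=0$ for $m<0$. The Duduchava--Roch formula \cite{BS} gives
\begin{equation}\label{DR}
 (\mathcal T_{n,s}^{-1})_{xy}
 =\frac{\Gamma(s+1)^2}{\Gamma(2s+1)}\,\frac{(s+1)_x}{x!}\,\frac{(s+1)_y}{y!}\sum_{l=0}^Nw(l),
 \qquad w(l)=\frac{l!}{(2s+1)_l}\,c_{l-x}c_{l-y}.
\end{equation}
We regard the sum in \eqref{DR} as the first of a sequence of moments,
\[
 R_m(x,y)=\sum_{l=0}^Nw(l)\psi_m(l),\qquad
 \psi_m(l)=\prod_{r=0}^{m-1}\frac{N-l-r}{l+2s+1+r},\qquad m\ge0 .
\]
The weight $w(l)$ is positive for $l\ge\max(x,y)$ and zero otherwise. On $\{0,\dots,N\}$, the function $\psi_m$ is positive for $l\le N-m$ and zero otherwise. Hence
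\begin{equation}\label{supp}
 R_m(x,y)>0\ \text{ if }x,y\in X_m:=\{0,\dots,N-m\},\qquad R_m(x,y)=0\ \text{ otherwise.}
\end{equation}
These moments satisfy a three-term recurrence whose outer coefficients have rank one in $(x,y)$. Set $L=N+2s+1$ and
\begin{gather*}
 p_m(x)=\sqrt{\frac mL}\,(N-m+1-x),\qquad q_m(x)=\sqrt{\frac{2s+m}L}\,(x+s+m+1),\\
 k_m=s^2+2s(m+1)+m(N+2),\qquad
 b(x)=\sqrt{\frac{(N+1)!}{(2s+1)_{N+1}}}\,(N+1-x)\,c_{N+1-x}>0 .
\end{gather*}

\begin{lemma}\label{l:rec}
For $0\le m\le N$, with $R_m=R_m(x,y)$ and $R_{-1}=0$,
\begin{multline}\label{rec}
 p_m(x)p_m(y)(R_{m-1}+R_m)+q_m(x)q_m(y)(R_m+R_{m+1})+\delta_{m0}\,b(x)b(y)\\
 =\big(s(x+y)+k_m\big)R_m .
\end{multline}
\end{lemma}
\begin{proof}
We sum a telescoping series. Let $Q(t)=(t-x)(t-y)$ and
\[
 E(l)=Q(l)\,w(l)\prod_{r=0}^{m-1}\frac{N+1-l-r}{l+2s+1+r}.
\]
Then $E(N+1)=\delta_{m0}b(x)b(y)$. Also $E(0)=0$, because $w(0)=0$ unless $x=y=0$.

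Put $\alpha=N-m+1$ and $\beta=-(s+m+1)$. Below, each $\psi$ is evaluated at $l$, and terms containing $\psi_{m-1}$ are omitted when $m=0$. The definition of $\psi_m$ gives
\begin{equation}\label{psi}
 (l+s-\beta)(\psi_m+\psi_{m+1})=L\psi_m,\qquad (\alpha-l)(\psi_{m-1}+\psi_m)=L\psi_m ,
\end{equation}
the second identity being for $m\ge1$. Since $(r+1)c_{r+1}=(r+s)c_r$ for every integer $r$, we have
\[
 (l+2s+1)\,Q(l+1)\,w(l+1)=(l+1)\,Q(l+s)\,w(l).
\]
Together with the first identity in \eqref{psi}, used for $m$ and for $m-1$, this gives
\begin{align*}
 E(l+1)&=w(l)Q(l+s)\frac{(l+1)\psi_m}{l+2s+m+1}
       =w(l)Q(l+s)\Big[\psi_m-\frac{2s+m}L(\psi_m+\psi_{m+1})\Big],\\
 E(l)&=w(l)Q(l)\Big[\psi_m+\frac{m\,\psi_{m-1}}{l+2s+m}\Big]
       =w(l)Q(l)\Big[\psi_m+\frac mL(\psi_{m-1}+\psi_m)\Big].
\end{align*}
Let $\sigma=x+y$. In the terms with denominator $L$, substitute
\[
 Q(l+s)=Q(\beta)+(l+s-\beta)(l+s+\beta-\sigma),\qquad
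 Q(l)=Q(\alpha)-(\alpha-l)(l+\alpha-\sigma),
\]
and apply \eqref{psi}. We obtain
\[
 E(l+1)-E(l)=w(l)\Big[C\psi_m-\frac{2s+m}LQ(\beta)(\psi_m+\psi_{m+1})-\frac mLQ(\alpha)(\psi_{m-1}+\psi_m)\Big],
\]
where
\[
 C=s(2l+s-\sigma)-(2s+m)(l+s+\beta-\sigma)+m(l+\alpha-\sigma)=s\sigma+k_m .
\]
Since $C$ does not depend on $l$, summation over $l=0,\dots,N$ gives \eqref{rec}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:cc}
For every real $s>0$ and every $n\ge1$, the inverse of $A=\mathcal T_{n,s}$ has the Pick property. Consequently all parts of Proposition~\ref{p:comp} hold. In particular,
\[
 |(A+V)_\Omega^{-1}|\le A^{-1}
\]
for every index set $\Omega$ and every diagonal matrix $V$ with $\re V\ge0$.
\end{theorem}
\begin{proof}
For $1\le m\le N+1$, let $\rho_m$ be the matrix with entries $R_m(x,y)/R_{m-1}(x,y)$, indexed by $X_{m-1}$. We show by downward induction that $\rho_m\succeq0$. By \eqref{supp}, $\rho_{N+1}=0$.

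Let $0\le m\le N$ and suppose that $\rho_{m+1}\succeq0$. For $x,y\in X_m$, define
\[
 F_m(x,y)=s(x+y)+k_m-p_m(x)p_m(y)-q_m(x)q_m(y)\big(1+\rho_{m+1}(x,y)\big).
\]
The form of $s(x+y)+k_m$ vanishes on vectors with zero sum, and the subtracted matrices are positive semidefinite. Hence $F_m$ is conditionally negative.

If $m\ge1$, division of \eqref{rec} by $R_m$ gives
\[
 F_m(x,y)=\frac{p_m(x)p_m(y)}{\rho_m(x,y)}>0,\qquad x,y\in X_m .
\]
By Lemma~\ref{l:cn}, the restriction of $\rho_m$ to $X_m$ is positive semidefinite. The one remaining row and column of $\rho_m$ vanish, by \eqref{supp}. This completes the induction.

In particular $F_0$ is conditionally negative. For $m=0$, equation \eqref{rec} reads
\[
 F_0(x,y)=\frac{b(x)b(y)}{R_0(x,y)}>0 .
\]
By Lemma~\ref{l:cn}, $F_0$ has exactly one positive eigenvalue. By \eqref{DR}, $A^{-1}$ has positive entries, and its entrywise reciprocal is diagonally congruent to $F_0$. Finally, $A$ is positive definite because its symbol is positive almost everywhere.
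\end{proof}

\section{The clamped-free case}\label{s:cf}

Let $D$ be the lower triangular Toeplitz matrix of size $n$ whose first column holds the Taylor coefficients of $(1-z)^s$. The clamped-free matrix is
\[
 \mathcal C_{n,s}=D^TD .
\]
For $s=2$ and $n\ge4$, its last two rows end in $(1,-4,5,-2)$ and $(1,-2,1)$, and its other rows are those of $\mathcal T_{n,2}$. Since $D^{-1}=[c_{x-y}]$,
\begin{equation}\label{cfinv}
 (\mathcal C_{n,s}^{-1})_{xy}=\sum_{t\ge0}c_{x-t}c_{y-t}>0,\qquad 0\le x,y\le n-1 .
\end{equation}

\begin{theorem}\label{t:cf}
For every real $s>0$ and every $n\ge1$, the conclusions of Theorem~\ref{t:cc} hold for $A=\mathcal C_{n,s}$.
\end{theorem}
\begin{proof}
Having at most one positive eigenvalue is preserved by passing to principal submatrices and to limits. It therefore suffices to show that $(\mathcal T_{m,s}^{-1})_{xy}$ tends to \eqref{cfinv} as $m\to\infty$.

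Let $\mathcal H$ be the space of analytic functions $f$ on the unit disc for which $(1-z)^sf$ lies in the Hardy space $H^2$, with norm $\|(1-z)^sf\|_{H^2}$. Let $\ell_x\in\mathcal H$ represent the functional that takes the $x$th Taylor coefficient. The functions $z^t(1-z)^{-s}$, $t\ge0$, form an orthonormal basis, so $\langle\ell_x,\ell_y\rangle$ equals \eqref{cfinv}.

The Gram matrix of $1,z,\dots,z^{m-1}$ in $\mathcal H$ is $\mathcal T_{m,s}$. Hence $(\mathcal T_{m,s}^{-1})_{xy}=\langle\Pi_m\ell_x,\Pi_m\ell_y\rangle$, where $\Pi_m$ is the orthogonal projection onto their span. The function $(1-z)^s$ is outer, so the polynomials are dense in $\mathcal H$ by Beurling's theorem. Thus $\Pi_m\ell_x\to\ell_x$.
\end{proof}

\section{The near Toeplitz pentadiagonal case}\label{s:penta}

From now on the indices run from $1$ to $n$. Let $T=\operatorname{tridiag}_n(-1,2,-1)$ and
\[
 P_n(\alpha,\beta)=T^2+\alpha e_1e_1^T+\beta e_ne_n^T .
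\]
The matrices used in \cite{KEA} for \eqref{beam} are, for $n\ge5$,
\[
 A^{\rm cc}=P_n(2,2),\qquad A^{\rm cf}=\diag(1,\dots,1,2)\,\big(\mathcal C_{n,2}+e_1e_1^T\big).
\]
Up to the scaling of one row, they are nonnegative diagonal perturbations of $\mathcal T_{n,2}$ and $\mathcal C_{n,2}$. The preceding theorems thus already provide majorants for their perturbed inverses. We now show that their own inverses are majorants, and that this remains so after supports have been added.

We use the explicit formulas of \cite[Theorems 2.1 and 3.1]{KEA}. For $i\ge j$, with $L=n+1$ and $q=L-i$,
\begin{align}
 \big(P_n(2,2)^{-1}\big)_{ij}&=\frac{jq\,\big[\,3(1+qL)(1+(i-j)j)+(j^2-1)(2q^2+1)\,\big]}{6L(L^2+2)},\label{kcc}\\
 \big((\mathcal C_{n,2}+e_1e_1^T)^{-1}\big)_{ij}&=\frac{3ij^2+j-j^3}6 .\label{kcf}
\end{align}
Formula \eqref{kcc} is derived from the rank-two decomposition alone, and it holds for all $n\ge3$.

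We also need some standard facts on totally nonnegative (TN) matrices, those whose minors are all nonnegative \cite{Pinkus}. Products and submatrices of TN matrices are TN. Increasing the first or last diagonal entry preserves the property. If $M$ is nonsingular and TN, then so is $JM^{-1}J$, where $J=\diag((-1)^i)$. As $JTJ$ is TN, so is $JP_n(\alpha,\beta)J$ for $\alpha,\beta\ge0$. Hence, for every $\Omega$, the matrix $G=P_n(\alpha,\beta)_\Omega^{-1}$ satisfies
\begin{equation}\label{TN}
 |G|\text{ is TN},\qquad g_{ij}=\varepsilon_i\varepsilon_j|g_{ij}|\quad\text{for some signs }\varepsilon_i .
\end{equation}
If $\Omega$ is the full index set, then $G=|G|$.

\begin{lemma}\label{l:three}
Let $n\ge3$, $0\le\alpha,\beta\le2$ and $G=P_n(\alpha,\beta)^{-1}$. If $i<z<j$, then
\[
 g_{iz}g_{zj}\le\tfrac32\,g_{zz}g_{ij}.
\]
\end{lemma}
\begin{proof}
First take $i=1$, $j=n$ and $\alpha=\beta=2$. With $t=z(L-z)$, formula \eqref{kcc} gives $g_{1n}>0$ and
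\begin{equation}\label{ratio}
 \frac{g_{1z}g_{zn}}{g_{zz}g_{1n}}=\frac{3t\,(1+L^2+tL^2)}{(L^2-1)(L^2+2+t+2t^2)} .
\end{equation}
This ratio is at least $1$ by \eqref{TN}. It is at most $3/2$ exactly when
\[
 t(L^2+3)+2t^2\le(L^2-1)(L^2+2),
\]
and this holds because $t\le L^2/4$ and $L\ge4$.

Now let $\alpha,\beta\in[0,2]$. Put $P=P_n(\alpha,\beta)$, and let $P'$ be $P$ with row and column $z$ deleted. The upper right entry of $(P')^{-1}$ is $g'_{1n}=g_{1n}-g_{1z}g_{zn}/g_{zz}$. In Cramer's rule for $g_{1n}$ and $g'_{1n}$, neither cofactor contains $\alpha$ or $\beta$. Therefore $g_{1n}>0$, and
\[
 \frac{|g'_{1n}|}{g_{1n}}=c\,\frac{\det P}{\det P'}=\frac c{g_{zz}},
\]
where $c\ge0$ does not depend on $\alpha$ or $\beta$. The entry $g_{zz}$ is nonincreasing in $\alpha$ and $\beta$. So this ratio is at most its value at $\alpha=\beta=2$, which is at most $1/2$. This proves the lemma for $i=1$, $j=n$.

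For general $i$ and $j$, two $2\times2$ minors of $G$ give
\[
 g_{1n}g_{zj}g_{iz}\le g_{zn}g_{1j}g_{iz}\le g_{zn}g_{1z}g_{ij}\le\tfrac32\,g_{1n}g_{zz}g_{ij},
\]
and we divide by $g_{1n}$.
\end{proof}

\begin{theorem}\label{t:penta}
Let $A$ be $A^{\rm cc}$ or $A^{\rm cf}$, and let $\Omega'\subset\Omega$. Suppose that $r$ indices of $\Omega\setminus\Omega'$ lie strictly between $i$ and $j$. Then
\begin{equation}\label{half}
 \big|(A_{\Omega'}^{-1})_{ij}\big|\le2^{-r}\big|(A_\Omega^{-1})_{ij}\big| .
\end{equation}
Moreover, for every real diagonal matrix $V\ge0$,
\begin{equation}\label{found}
 |(A+V)_\Omega^{-1}|\le|A_\Omega^{-1}|\le A^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
Let $A=A^{\rm cc}$. For \eqref{half} it suffices to take $\Omega'=\Omega\setminus\{z\}$ and $i\le j$ in $\Omega'$. Put $G=A_\Omega^{-1}$. By \eqref{TN},
\[
 \big|(A_{\Omega'}^{-1})_{ij}\big|=\Big|\,|g_{ij}|-\frac{|g_{iz}g_{zj}|}{g_{zz}}\Big| .
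\]
If $i$ and $j$ are on the same side of $z$, then $|g_{iz}g_{zj}|\le g_{zz}|g_{ij}|$ by \eqref{TN}, and we are done. If $i<z<j$, then \eqref{TN} gives the opposite inequality, and it remains to prove
\begin{equation}\label{need}
 |g_{iz}g_{zj}|\le\tfrac32\,g_{zz}|g_{ij}| .
\end{equation}

Let $I=\{a,\dots,b\}$ be the maximal run of consecutive indices of $\Omega$ that contains $z$. Since $a-1\notin\Omega$, the only entry of $A_\Omega$ that can couple an index below $a$ to an index $l\ge a$ is in position $(a-2,a)$. The rows of $A_\Omega G=\mathrm{Id}$ with index below $a$ therefore give $g_{il}=\lambda_ig_{al}$ for $i<a\le l$, with $\lambda_i$ independent of $l$. In the same way, $g_{lj}=\lambda_jg_{lb}$ for $l\le b<j$. In \eqref{need} we may thus replace $i$ by $\max(i,a)$ and $j$ by $\min(j,b)$. If now $i=z$ or $j=z$, the inequality is trivial. Otherwise $m=|I|\ge3$.

The block of $G$ on $I$ is the inverse of a Schur complement $S$ of $A_\Omega$. This complement is obtained from $A_I$ by subtracting nonnegative numbers from its first and last diagonal entries. So $S=P_m(\alpha,\beta)$ with $\alpha,\beta\le2$. For $u$ supported in $\Omega$,
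\[
 u^TAu\ge\sum_{l\in I}(Tu)_l^2=u_I^TP_m(0,0)\,u_I .
\]
Hence $S\succeq P_m(0,0)$, that is, $\alpha,\beta\ge0$. Lemma~\ref{l:three} now gives \eqref{need}.

For $A^{\rm cf}$, the scaling of the last row does not affect \eqref{half}. For fixed $i$ and $j$, the entry \eqref{kcc} tends to \eqref{kcf} as the size tends to infinity. The inverse with a fixed finite set of supports is a Schur complement of the inverse without supports, so its entries converge as well. Thus \eqref{half} passes to the limit.

For \eqref{found}, let $M=(A+V')_\Omega$ with $V'\ge0$ diagonal, and let $v\ge0$ and $z\in\Omega$. The Sherman--Morrison formula gives
\[
 (M+ve_ze_z^T)^{-1}=(1-\theta)M^{-1}+\theta M_{\Omega\setminus\{z\}}^{-1},\qquad
 \theta=\frac{v(M^{-1})_{zz}}{1+v(M^{-1})_{zz}}\in[0,1).
\]
By induction on the number of nonzero entries of $V$, the matrix $(A+V)_\Omega^{-1}$ is a convex combination of the matrices $A_{\Omega'}^{-1}$ with $\Omega'\subset\Omega$. Now apply \eqref{half}.
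\end{proof}

The number $1/2$ in \eqref{half} is the carry-over factor familiar from moment distribution in continuous beams \cite{Cross}. We turn to nonlinear problems.

\begin{corollary}\label{c:nl}
Let $A$ be one of $\mathcal T_{n,s}$, $\mathcal C_{n,s}$, $A^{\rm cc}$ or $A^{\rm cf}$. Let $\Phi(u)=(\Phi_1(u_1),\dots,\Phi_n(u_n))^T$, where each $\Phi_l:\mathbb R\to\mathbb R$ is continuous and nondecreasing. For every $\Omega$ and every $f\in\mathbb R^n$, the problem
\[
 Au+\Phi(u)=f\ \text{ on }\Omega,\qquad u=0\ \text{ outside }\Omega,
\]
has exactly one solution. The solutions $u$ and $\tilde u$ for two loads $f$ and $\tilde f$ satisfy
\[
 |u-\tilde u|\le A^{-1}|f-\tilde f| .
\]
\end{corollary}
\begin{proof}
After the last equation is halved in the case of $A^{\rm cf}$, the problem says that the gradient of a strictly convex, coercive function vanishes. So there is exactly one solution. We have $\Phi(u)-\Phi(\tilde u)=V(u-\tilde u)$, where $V\ge0$ is a diagonal matrix of difference quotients. Hence $u-\tilde u=(A+V)_\Omega^{-1}(f-\tilde f)$, and Theorem~\ref{t:cc}, \ref{t:cf} or~\ref{t:penta} applies.
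\end{proof}

Take $\Phi_l(t)=-h^4Ke^{-t}$. For every $K>0$, the solution $u$ of the discrete problem \eqref{beam} and an arbitrary vector $\tilde u$ then satisfy
\begin{equation}\label{err}
 |\tilde u-u|\le h^4A^{-1}|\tau|,\qquad \tau=h^{-4}A\tilde u-K\exp(-\tilde u).
\end{equation}
Here $\tilde u$ may be an iterate of any method, or the vector of nodal values of $\phi$. By the norm formulas of \cite{KEA}, $\|\tilde u-u\|_\infty$ is at most $\frac{1+h^2}8\|\tau\|_\infty$ for $A^{\rm cf}$, where $h=1/n$. For $A^{\rm cc}$, where $h=1/(n+1)$, it is at most $\frac{1+8h^2}{384}\|\tau\|_\infty$.

\section{The continuous case}\label{s:cont}

Let $s>1/2$. Let $H_0^s$ be the space of real functions in $H^s(\mathbb R)$ that vanish outside $(-1,1)$, with the energy norm $\|u\|^2=\int|\xi|^{2s}|\hat u(\xi)|^2d\xi$. Its reproducing kernel $G$ is the Green's function of $(-d^2/dx^2)^s$. It is given by Boggio's formula, which holds for real $s$ by \cite{DG}. For $x\ne y$, with a constant $C_s>0$,
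\begin{equation}\label{boggio}
 G(x,y)=C_s|x-y|^{2s-1}\int_0^{\omega/|x-y|^2}\frac{v^{s-1}}{\sqrt{1+v}}\,dv,\qquad \omega=(1-x^2)(1-y^2).
\end{equation}

\begin{theorem}\label{t:cont}
For every $s>1/2$, $G$ is a complete Pick kernel. Moreover, let $\mu\ge0$ be a finite measure on $(-1,1)$, and let $\mathcal M\subset H_0^s$ be a closed subspace that is invariant under multiplication by $x$. Then the reproducing kernel $G'$ of $\mathcal M$ for the norm $(\|u\|^2+\int u^2d\mu)^{1/2}$ satisfies
\[
 |G'(x,y)|\le G(x,y),\qquad x,y\in(-1,1).
\]
\end{theorem}

For example, $\mathcal M$ may consist of the functions that vanish on a given set of supports. It may also be the closure of $C_c^\infty(U)$ for an open set $U\subset(-1,1)$.

\begin{proof}
Substitute $v=t\omega/|x-y|^2$ in \eqref{boggio}, and use $|x-y|^2+\omega=(1-xy)^2$. With $\zeta=\omega/(1-xy)^2\in(0,1]$,
\[
 G(x,y)=\frac{C_s\,\omega^s}{1-xy}\int_0^1\frac{t^{s-1}\,dt}{\sqrt{1-(1-t)\zeta}}
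       =\frac{C_s\,\omega^s}{s(1-xy)}\sum_{m\ge0}\frac{(1/2)_m}{(s+1)_m}\zeta^m .
\]
The series converges at $\zeta=1$ because $s>1/2$, so the formula also holds for $x=y$. The ratios $(m+\frac12)/(m+s+1)$ of successive coefficients increase with $m$. By Kaluza's lemma \cite{Kaluza}, the usual tool for such kernels, the reciprocal of the series is therefore $1-\sum_{m\ge1}a_m\zeta^m$ with all $a_m\ge0$. Hence
\[
 \big(1-\gamma(x,y)\big)G(x,y)=\frac{C_s}s(1-x^2)^s(1-y^2)^s,\qquad
 \gamma(x,y)=xy+\sum_{m\ge1}\frac{a_m\,\omega^m}{(1-xy)^{2m-1}} .
\]
Expanding the denominators in powers of $xy$ gives $\gamma(x,y)=\sum_\nu\eta_\nu(x)\eta_\nu(y)$, with polynomials $\eta_\nu$. Also $\gamma(x,x)<1$. Thus $1/G$ has exactly one positive eigenvalue on every finite set, which is the first claim.

The rest follows the proof of Proposition~\ref{p:comp}(ii). Since $(1-\gamma)G$ is a positive semidefinite kernel, the map $(f_\nu)\mapsto\sum_\nu\eta_\nu f_\nu$ is contractive for the energy norm. It is also contractive for the norm of $L^2(\mu)$, and it takes sequences in $\mathcal M$ into $\mathcal M$. Therefore $(1-\gamma)G'$ is positive semidefinite, and so is $G'/G$. The diagonal of $G'/G$ is at most $1$, because $\mathcal M$ is a smaller space with a larger norm. Hence $|G'/G|\le1$.
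\end{proof}

The restriction to one dimension matters. Let $G$ now be the Green's function of $\Delta^2$ on the clamped unit disc. It is positive, and by Boggio's formula \cite{GGS},
\[
 G=\frac{\delta_x\delta_y}{16\pi}\,g,\qquad g=1-u\log\Big(1+\frac1u\Big),\qquad
 u=\frac{|x-y|^2}{\delta_x\delta_y},\qquad\delta_x=1-|x|^2 .
\]
Let $G_Z$ be the Green's function with point supports on a finite set $Z$. It is obtained by replacing $g$ with
\[
 g_Z(x,y)=g(x,y)-g(x,Z)\,g(Z,Z)^{-1}g(Z,y).
\]

\begin{proposition}\label{p:plate}
For the clamped disc, the supremum of $|G_Z(x,y)|/G(x,y)$ over finite sets $Z$ and points $x,y$ is infinite.
\end{proposition}
\begin{proof}
Let $e=(1,0)$. Since $g\sim1/(2u)$ as $u\to\infty$, the ratio $g_Z(x,y)/g(x,y)$ has a limit $W(Z)$ as $x\to e$ and $y\to-e$. For $Z_0=\{(0,\epsilon),(0,-\epsilon)\}$, with $u_0=4\epsilon^2/(1-\epsilon^2)^2$, direct substitution gives
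\[
 W(Z_0)=1-\frac4{(1+u_0)\big(2-u_0\log(1+1/u_0)\big)} .
\]
Choose $\epsilon$ so that $u_0=1/10$. Then $W(Z_0)<-1.06$.

The quantity $u$ is invariant under conformal automorphisms of the disc. Hence $W$ is invariant under those that fix $\pm e$. Fix $Z$, and let $Z'$ run through images of $Z_0$ under such automorphisms, with $Z'$ tending to $e$. We have
\[
 g_{Z\cup Z'}(x,y)=g_Z(x,y)-g_Z(x,Z')\,g_Z(Z',Z')^{-1}g_Z(Z',y),
\]
and $g_Z(p,q)-g(p,q)=O(\delta_p\delta_q)$ uniformly in $p$ and $q$. First let $x\to e$ and $y\to-e$, and then let $Z'$ tend to $e$. The ratio $g_Z/g$ tends to $1$ at the pairs in $\{x\}\times Z'$ and $Z'\times Z'$. It tends to $W(Z)$ at the pairs in $Z'\times\{y\}$. Consequently
\[
 W(Z\cup Z')\to W(Z)-W(Z)\big(1-W(Z_0)\big)=W(Z)W(Z_0).
\]
By induction, for every $k$ there is a set $Z$ of $2k$ points with $|W(Z)|>1.06^k$.
\end{proof}

\section{Numerical examples}\label{s:num}

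The values in this section come from the closed formulas above. For $A=P_3(2,2)$ with a spring of stiffness $v$ at the middle node,
\[
 A^{-1}=\frac1{48}\begin{bmatrix}13&12&5\\12&24&12\\5&12&13\end{bmatrix},\qquad
 \big((A+ve_2e_2^T)^{-1}\big)_{13}=\frac{10-v}{96+48v}.
\]
The entry is negative for $v>10$, and its modulus never exceeds $5/48$.

Table~\ref{tab} shows the effect of one rigid support at the midpoint, computed from \eqref{ratio}. By the same formula the ratio tends to $-1/2$. The factor $1/2$ in Theorem~\ref{t:penta} therefore cannot be lowered.

\begin{table}[h]
\centering
\caption{Ratio of the $(1,n)$ entries of the inverse of $P_n(2,2)$, with and without a central support.}\label{tab}
\medskip
\begin{tabular}{c|cccc}\hline
$n$&3&9&49&99\\\hline
ratio&$-0.2000$&$-0.4310$&$-0.4970$&$-0.4993$\\\hline
\end{tabular}
\end{table}

Total nonnegativity of the inverse does not by itself imply a comparison principle. For $\delta>0$, the pentadiagonal matrix $(T+\delta I)^2$ has a positive TN inverse. As $n\to\infty$, its entries near the center become proportional to $(1+c|i-j|)\rho^{|i-j|}$, where $\rho+\rho^{-1}=2+\delta$, $0<\rho<1$ and $c=(1-\rho^2)/(1+\rho^2)$. In this limit, a support halfway between two nodes at distance $2m$ multiplies their entry by $-c^2m^2/(1+2cm)$, which is unbounded in $m$.

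\section{Conclusion}\label{s:end}

The inverses of the one-dimensional difference matrices $\mathcal T_{n,s}$ and $\mathcal C_{n,s}$ have the Pick property for every $s>0$. One explicit inverse therefore bounds, entry by entry, the inverses for all rigid supports and all diagonal perturbations with nonnegative real part. For the beam equation, Theorem~\ref{t:penta} gives the error bound \eqref{err} at every load. That bound certifies any approximate solution, but it does not assert convergence of the plain fixed-point iteration for large $K$.

Two questions are left open. The monotonicity $|A_{\Omega'}^{-1}|\le|A_\Omega^{-1}|$ for all nested sets $\Omega'\subset\Omega$ was proved for the two beam matrices, and we do not know whether it holds for $\mathcal T_{n,s}$ with integer $s\ge3$. It would also be useful to describe all symbols whose finite Toeplitz matrices satisfy \eqref{comp}.

\end{document}
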